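# Identification and Minimax Rates for Convolution-$t$ Distributions without Invertible Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood theory of Hansen and Tong (2024) for convolution-$t$ distributions assumes an invertible loading matrix. We determine how far this assumption can be relaxed. Identification does not need it. For every loading matrix, the distribution determines the degrees of freedom and scale matrices of the nonzero clusters, except that Gaussian clusters can be merged, as can Cauchy clusters with proportional scale matrices. Uniform $\sqrt T$-estimation, however, can fail. On a compact parameter space with nondegenerate clusters and degrees of freedom bounded away from one, the minimax rate is exactly $T^{-1/(2r)}$, where $r$ is the largest number of clusters that can share a column space. With $n$ latent and $m$ observed variables, the parametric rate survives if and only if no two clusters have the same size $d\le n-m$. Maximum likelihood attains the rate up to a logarithmic factor.

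*Keywords:* Convolutions of $t$-distributions, identification, minimax lower bound, overcomplete factor models, zeros of Bessel functions.

*JEL Classification:* C13, C38, C46

## 1 Introduction

Heavy-tailed observations are often modeled as sums of independent latent shocks, and there is rarely a reason to expect as many observed series as shocks. A market factor may have no traded counterpart, and a portfolio return aggregates all the shocks into one number.

The convolution-$t$ distribution of Hansen and Tong (2024) is the law of $Y=\mu+\Xi X$, where $X$ consists of $K$ independent multivariate $t$-distributed clusters. The definition permits any $\Xi\in\mathbb R^{m\times n}$. Their identification theorem and their $\sqrt T$ asymptotics require $\Xi$ to be square and invertible, and the skew-$t$ extension by Chen, Hansen, and Tong (2026) keeps this requirement. This paper asks how much of the theory can hold without it.

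We make three contributions. First, we show that convolution-$t$ distributions factor uniquely into their clusters, apart from the mergers of Gaussian and Cauchy clusters. No rank condition is needed, so the result applies to a single marginal distribution. Second, we construct pairs of distributions that give the lower bound $T^{-1/(2r)}$ on the estimation error, where $r$ is an explicit function of the dimensions. The bound holds even if all scale matrices are known, and it applies to the tail index of $Y$. Third, on compact parameter spaces with nondegenerate clusters, we show that the bound is attained, provided that $r=1$ or that the Cauchy case is excluded. In the remaining case there is no uniformly consistent estimator.

Research on convolutions of $t$-distributions has concentrated on their densities, see e.g. Berg and Vignat (2010). We study the inverse problem. For invertible loadings, identification can be based on the uniqueness of independent subspaces, see Gutch and Theis (2012). For non-invertible loadings and scalar non-Gaussian sources, Kagan, Linnik, and Rao (1973) and Eriksson and Koivunen (2004) identify the directions of the columns. These results do not separate sources that load on the same direction, which is the situation in every marginal distribution and the one that determines the minimax rate.

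Our rates have counterparts in finite mixtures. The step from linear independence of derivatives to convergence rates is due to Chen (1995) and Heinrich and Kahn (2018), and moment matching is the standard source of lower bounds, see Wu and Yang (2020). The closest result is that of Hundrieser et al. (2025), who obtain the exponent $1/(2r)$ for equally weighted location mixtures with $r$ colliding atoms. We follow them in using power sums and symmetric polynomials. The same exponent appears for maxima of Gaussian variables in arXiv:2612.14577.

The main new ingredient is Proposition 1, which establishes linear independence of the logarithms of dilated Bessel functions and of all their derivatives in order and scale. Kolchin (1968) proved algebraic independence results for dilated Bessel functions, but his conditions exclude half-integer orders and orders that differ by an integer, and he does not differentiate with respect to the order. Our proof uses complex zeros, whose dependence on the order has been studied by Hamana, Matsumoto, and Shirai (2019).

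Section 2 treats identification. Section 3 gives the lower bound and the estimators that attain it, and Section 4 summarizes. All proofs are in the Appendix.

## 2 Convolution-$t$ Distributions with General Loadings

Let
$$Y=\mu+\sum_{k=1}^K\Xi_kX_k\in\mathbb R^m,\qquad X_k\sim t_{n_k,\nu_k}(0,I_{n_k})\ \text{independent},$$
where $\nu_k\in(0,\infty]$ and $\nu_k=\infty$ denotes the Gaussian case. Put $n=\sum_kn_k$ and $\Omega_k=\Xi_k\Xi_k'$. The characteristic function of $Y$ is
$$\varphi(b)=e^{ib'\mu}\prod_{k=1}^K\phi_{\nu_k}\big(\sqrt{b'\Omega_kb}\big),\qquad b\in\mathbb R^m, \tag{1}$$
where $\phi_\infty(s)=e^{-s^2/2}$ and, for finite $\nu$,
$$\phi_\nu(s)=M_\nu(\sqrt\nu\,|s|),\qquad M_\nu(z)=\frac{z^{\nu/2}\mathcal K_{\nu/2}(z)}{2^{\nu/2-1}\Gamma(\nu/2)}.$$
Here $\mathcal K_a$ is the modified Bessel function of the second kind.

### 2.1 Identification

Hansen and Tong (2024, section 3.1) note two ways in which clusters can be merged. Gaussian clusters with scale matrices $\Omega_1$ and $\Omega_2$ add up to a Gaussian cluster with scale matrix $\Omega_1+\Omega_2$. Cauchy clusters ($\nu=1$) with scale matrices $c_1^2\Omega$ and $c_2^2\Omega$, where $c_1,c_2>0$, add up to a Cauchy cluster with scale matrix $(c_1+c_2)^2\Omega$.

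**Definition 1.** A representation is *reduced* if every $\Omega_k$ is nonzero, at most one cluster is Gaussian, and no two Cauchy clusters have proportional scale matrices.

Every convolution-$t$ distribution has a reduced representation.

**Theorem 1 (Identification).** *Suppose that two reduced representations have the same characteristic function on the unit ball of $\mathbb R^m$. Then they have the same $\mu$, the same $K$, and the same pairs $(\nu_k,\Omega_k)$, counted with multiplicity and up to order.*

For $m=1$, Theorem 1 says that the law of a sum of independent scaled $t$-variables reveals the number of terms, their degrees of freedom, and their scales, once the Gaussian terms and the Cauchy terms have each been merged. This does not follow from the fact that $t$-distributions are not stable. Gamma distributions are not stable either, yet their convolutions do not factor uniquely.

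### 2.2 A Linear Independence Property

Define
$$L(\nu,w)=\log M_\nu(e^w),\qquad u_k(b)=\tfrac12\log(\nu_k\,b'\Omega_kb).$$
A cluster with finite $\nu_k$ and $b'\Omega_kb>0$ contributes $L(\nu_k,w+u_k(b))$ to $\log|\varphi(e^wb)|$. Theorem 1 and our upper bounds both rest on the following result.

**Proposition 1.** *Let $(\nu_j,u_j)$, $j=1,\dots,J$, be distinct points of $(0,\infty)\times\mathbb R$, and let $P_j$ be polynomials in two variables. Suppose that, for some constants $a_1,a_2$ and all $w$ in an open interval,*
$$\sum_{j=1}^J\big[P_j(\partial_\nu,\partial_w)L\big](\nu_j,w+u_j)=a_1e^w+a_2e^{2w}. \tag{2}$$
*Then $a_2=0$, $P_j=0$ whenever $\nu_j\ne1$, and $P_j$ does not involve $\partial_\nu$ when $\nu_j=1$.*

The exception at $\nu=1$ is unavoidable, because $L(1,w)=-e^w$.

## 3 Limits to Estimation

### 3.1 Parameter Space

We observe an iid sample $Y_1,\dots,Y_T$. Fix the cluster sizes, with $n_k\le m\le n$, and fix constants $0<\underline\nu<\overline\nu<\infty$ and $B\ge2$. Matrix norms are spectral norms.

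**Assumption 1.** The parameter space $\Theta$ consists of all $\theta=(\mu,(\nu_k,\Omega_k)_{k\le K})$ such that:

- $\|\mu\|\le B$ and $\nu_k\in[\underline\nu,\overline\nu]$;
- $\Omega_k$ is positive semidefinite of rank $n_k$, with nonzero eigenvalues in $[1/B,B]$;
- $\sum_k\Omega_k\succeq I_m/B$.

The set $\Theta$ is compact. For $m=n$ the last condition makes $\Xi$ invertible, and we are in the setting of Hansen and Tong. The loss disregards the labels of the clusters:
$$\rho(\theta,\tilde\theta)=\|\mu-\tilde\mu\|+\min_\pi\max_k\big\{|\nu_k-\tilde\nu_{\pi(k)}|+\|\Omega_k-\tilde\Omega_{\pi(k)}\|\big\},$$
where $\pi$ runs over all permutations. The minimax risk is $\mathcal R_T=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta\,\rho(\hat\theta,\theta)$.

Let $K_d$ be the number of clusters of size $d$, and define
$$r=\max_{d\ge1}\ \min\Big\{K_d,\ 1+\Big\lfloor\frac{n-m}{d}\Big\rfloor\Big\}. \tag{3}$$
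If $j$ clusters of size $d$ share a column space, then $m=\operatorname{rank}\Xi\le n-(j-1)d$. Hence at most $r$ clusters can share a column space in $\Theta$. The proof of Theorem 2 shows that $r$ clusters can do so.

### 3.2 The Lower Bound

**Theorem 2 (Lower bound).** *Given Assumption 1, there is a $c>0$, depending only on $\underline\nu$ and $\overline\nu$, such that the following hold for all $T\ge1$.*

*(i) For each $j\le r$,*
$$\mathcal R_T\ge\frac cj\,T^{-1/(2j)}.$$
*This remains true in a submodel where $\mu$ and all $\Omega_k$ are known. It also remains true in a submodel where $\mu$, all $\nu_k$, and all column spaces are known.*

*(ii) Every estimator of the tail index $\min_k\nu_k$ has worst-case mean absolute error at least $c\,r^{-2}T^{-1/(2r)}$.*

*(iii) If $r\ge2$ and $1\in[\underline\nu,\overline\nu]$, then $\mathcal R_T\ge c$.*

**Example 1.** Let $m=1$, and write $t_\nu$ for independent $t$-variables. The pairs used in the proof are, for two terms,
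$$t_{\nu+\epsilon}+t_{\nu-\epsilon}\qquad\text{and}\qquad t_\nu+t_\nu,$$
and, for three terms,
$$t_{\nu+\epsilon}+t_{\nu-\epsilon/2}+t_{\nu-\epsilon/2}\qquad\text{and}\qquad t_{\nu+\epsilon/2}+t_{\nu+\epsilon/2}+t_{\nu-\epsilon}.$$
In both cases the tail indices differ by order $\epsilon$, but the Kullback-Leibler divergences are $O(\epsilon^4)$ and $O(\epsilon^6)$, respectively. With $K$ terms, the tail index cannot be estimated uniformly faster than $T^{-1/(2K)}$.

### 3.3 Estimators That Attain the Bound

By Theorem 2(iii), uniform consistency requires the following condition.

**Assumption 2.** Either $r=1$ or $1\notin[\underline\nu,\overline\nu]$.

Under Assumption 2, every $\theta\in\Theta$ is reduced. Let $\|\cdot\|_2$ be the $L^2$-norm for the uniform distribution on the unit ball of $\mathbb R^m$, and put $\Delta(\theta,\tilde\theta)=\|\varphi_\theta-\varphi_{\tilde\theta}\|_2$.

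**Proposition 2 (Stability).** *Given Assumptions 1 and 2, there is a $C<\infty$ such that*
$$\rho(\theta,\tilde\theta)^r\le C\,\Delta(\theta,\tilde\theta)\qquad\text{for all }\theta,\tilde\theta\in\Theta.$$
*For a fixed $\tilde\theta$, and with $C$ depending on $\tilde\theta$, the exponent $r$ can be replaced by $2$. It can be replaced by $1$ if the pairs $(\tilde\nu_k,\tilde\Omega_k)$ are distinct.*

When $m<n$, the density of $Y$ is an integral, whereas (1) is still explicit. We therefore consider the minimum distance estimator
$$\hat\theta_{\rm MD}\in\arg\min_{\theta\in\Theta}\|\hat\varphi_T-\varphi_\theta\|_2,\qquad\hat\varphi_T(b)=\frac1T\sum_{t=1}^Te^{ib'Y_t}.$$
We also consider a global maximizer $\hat\theta_{\rm ML}$ of the likelihood over $\Theta$. Both are taken to be measurable.

**Theorem 3 (Minimax rate).** *Given Assumptions 1 and 2, there is a $C<\infty$ such that, for all $T\ge2$,*
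$$\sup_{\theta\in\Theta}\mathbb E_\theta\,\rho(\hat\theta_{\rm MD},\theta)\le CT^{-1/(2r)},\qquad\sup_{\theta\in\Theta}\mathbb E_\theta\,\rho(\hat\theta_{\rm ML},\theta)\le C\Big(\frac{\log T}{T}\Big)^{1/(2r)}.$$
*Hence $\mathcal R_T\asymp T^{-1/(2r)}$. At a fixed $\theta$, the risk of $\hat\theta_{\rm MD}$ is $O(T^{-1/2})$ if the pairs $(\nu_k,\Omega_k)$ are distinct, and $O(T^{-1/4})$ otherwise.*

Theorem 3 does not require finite means or variances. Its last part shows that the slow rates come from clusters that nearly coincide. Because $\rho$ is governed by the least precisely estimated parameter, the theorem is compatible with the faster rates that Hansen and Tong observe in simulations for some loadings when $\min_k\nu_k\le2$.

By (3), we have $r=1$ if and only if no two clusters have the same size $d\le n-m$. On $\Theta$, this condition is therefore necessary and sufficient for uniform $\sqrt T$-estimation. It holds in every dimension if the cluster sizes are distinct. For scalar clusters we have $r=n-m+1$, and the condition is equivalent to invertibility.

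**Example 2.** The empirical analysis in Hansen and Tong (2024) has $n=10$ and compares the sizes $(1,3,3,3)$, called Cluster-$t$, with ten scalar clusters, called Hetero-$t$. Table 1 gives the minimax rates when only $m$ series are observed and the loadings are unrestricted within $\Theta$.

*Table 1: Minimax rates with ten latent variables, for $\underline\nu>1$*

| $m$ | 10 | 9 | 8 | 7 | 4 |
|---|---|---|---|---|---|
| Cluster-$t$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/6}$ |
| Hetero-$t$ | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/6}$ | $T^{-1/8}$ | $T^{-1/14}$ |

Removing the market index from the data thus leaves the minimax rate of the first model unchanged, while it halves the exponent in the second.

The cluster sizes need not be known in advance.

**Corollary 1.** *Suppose that $1\notin[\underline\nu,\overline\nu]$, and that Assumption 1 holds for unknown cluster sizes with $K\le\overline K$. Minimize $\|\hat\varphi_T-\varphi_\theta\|_2$ over the union of the corresponding parameter spaces. With probability at least $1-C/T$, uniformly in the true parameter, every minimizer has the true number and sizes of clusters.*

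## 4 Summary

Invertibility of the loading matrix plays no role in the identification of convolution-$t$ distributions. Its role in estimation is to prevent clusters from coinciding. Under Assumptions 1 and 2, the number $r$ of clusters that can coincide determines the minimax rate, $T^{-1/(2r)}$.

We have not determined whether the logarithm in the bound for maximum likelihood is needed. Our rates also leave out sequences along which a cluster vanishes or becomes Gaussian.

## A Appendix of Proofs

We use the following classical facts, see Watson (1944) and Olver et al. (2010, chapter 10).

**(B1)** The function $E(\nu,w)=M_\nu(e^w)$ extends holomorphically to $\operatorname{Re}\nu>0$, $w\in\mathbb C$. By Bessel's equation, its zeros in $w$ are simple. Away from even integers $\nu$,
$$E(\nu,w)=A_0(\nu,e^w)+e^{\nu w}A_1(\nu,e^w),$$
where $A_0(\nu,z)$ and $A_1(\nu,z)$ are holomorphic in $\nu$, and even and entire in $z$. Also, $M_\nu(z)\to1$ as $z\to0$ in $|\arg z|\le\pi$, locally uniformly in $\nu>0$.

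**(B2)** As $\zeta\to\infty$ in $|\arg\zeta|\le\pi$, locally uniformly in complex $\nu$,
$$\mathcal K_{\nu/2}(\zeta)=\sqrt{\frac\pi{2\zeta}}\,\exp\Big\{-\zeta+\frac{\nu^2-1}{8\zeta}+\frac{\alpha(\nu)}{\zeta^2}-\frac{(\nu^2-1)(\nu^2-25)}{384\,\zeta^3}+O(|\zeta|^{-4})\Big\},$$
for a polynomial $\alpha$. This is the logarithm of Hankel's expansion.

**(B3)** $\mathcal K_a(\zeta e^{2\pi i})=2\cos(\pi a)\,\mathcal K_a(\zeta e^{\pi i})-\mathcal K_a(\zeta)$.

**(B4)** For $a>0$, $\mathcal K_a$ has no zeros in $|\arg z|\le\pi/2$. For integers $d\ge0$, we have $M_{2d+1}(z)=e^{-z}p_d(z)$, where $p_d$ is a real polynomial of degree $d$ with $p_d(0)=1$. The first three are $1$, $1+z$, and $1+z+z^2/3$.

**(B5)** Let $\mathcal J_a$ and $\mathcal Y_a$ be the Bessel functions of the first and second kind. For $\operatorname{Re}c>0$, $\mathcal K_a(ic)$ is a nonzero multiple of $\mathcal J_a(c)-i\mathcal Y_a(c)$. Moreover, at the argument $c$,
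$$\mathcal J_a\mathcal Y_a'-\mathcal Y_a\mathcal J_a'=\frac2{\pi c},\qquad\mathcal J_a\,\partial_a\mathcal Y_a-\mathcal Y_a\,\partial_a\mathcal J_a=-\frac4\pi\int_0^\infty\mathcal K_0(2c\sinh t)e^{-2at}\,dt.$$
The last identity is from Watson (1944, §13.73).

The first two lemmas find zeros that belong to only one cluster.

**Lemma A.1.** *Let $(\nu_j,u_j)$, $j=1,\dots,J$, be distinct points of $(0,\infty)\times\mathbb R$, where $\nu_1$ is not an odd integer. There is an infinite sequence of zeros $w_N$ of $E(\nu_1,\cdot)$ such that:*

*(i) $E(\nu_j,w_N-u_1+u_j)\ne0$ for all $j\ne1$;*

*(ii) the branches $w_N(\nu)$ of zeros through them satisfy $w_N'(\nu_1)\ne0$ and $w_N'(\nu_1)\to0$.*

*Proof.* Let $|\arg c|<\pi/4$ with $|c|$ large. By (B3),
$$\mathcal K_{\nu/2}(ce^{3\pi i/2})=2\cos(\pi\nu/2)\,\mathcal K_{\nu/2}(ic)-\mathcal K_{\nu/2}(-ic).$$
By (B2), $\mathcal K_{\nu/2}(-ic)/\mathcal K_{\nu/2}(ic)=i\exp\{2i(c+\delta_\nu(c))\}$, where $\delta$ is holomorphic in $(\nu,c)$ and
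$$\delta_\nu(c)=\frac{\nu^2-1}{8c}+\frac{(\nu^2-1)(\nu^2-25)}{384\,c^3}+O(|c|^{-4}). \tag{A.1}$$
If $\nu$ is an odd integer, then $w=\log c+3\pi i/2$ is therefore not a zero of $E(\nu,\cdot)$. Otherwise it is a zero if and only if
$$c+\delta_\nu(c)\in\gamma(\nu)+\pi\mathbb Z,\qquad\text{where } e^{2i\gamma(\nu)}=-2i\cos(\pi\nu/2).$$
By Rouché's theorem, for large $N$ and $\nu$ near $\nu_1$, the equation $c+\delta_\nu(c)=\gamma(\nu)+\pi N$ has a holomorphic solution $c_N(\nu)=\pi N+O(1)$. Put $w_N=\log c_N+3\pi i/2$.

Differentiating the equation, and applying Cauchy's estimates to (A.1), gives
$$\{1+O(N^{-2})\}\,c_N'(\nu_1)=\gamma'(\nu_1)-\frac{\nu_1}{4c_N}+O(N^{-3}).$$
So $c_N'(\nu_1)$ is bounded, and it is nonzero for large $N$ whether or not $\gamma'(\nu_1)=0$. Since $w_N'=c_N'/c_N$, property (ii) holds for all large $N$.

It remains to show that (i) holds for infinitely many $N$. Say that $N$ is *shared with* $j\ne1$ if $E(\nu_j,w_N-u_1+u_j)=0$, and suppose that every large $N$ is shared with some $j$. Among any $J$ consecutive large indices, two are shared with the same $j$. Hence there are a fixed $j$ and a fixed $1\le h<J$ such that $N$ and $N+h$ are both shared with $j$ for infinitely many $N$. In particular, $\nu_j$ is not odd.

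Put $\lambda=e^{u_j-u_1}$. For each large $N$ shared with $j$, there is an integer $N'$ such that
$$\delta_{\nu_j}(\lambda c_N)-\lambda\delta_{\nu_1}(c_N)=\gamma(\nu_j)-\lambda\gamma(\nu_1)+\pi(N'-\lambda N). \tag{A.2}$$
The left side tends to zero. Subtracting (A.2) for $N$ from (A.2) for $N+h$ shows that $\lambda h$ is arbitrarily close to an integer, so it is an integer. The right side of (A.2) then lies in a fixed translate of $(\pi/h)\mathbb Z$. Because it tends to zero, it equals zero for all large $N$ shared with $j$.

The coefficients of $c^{-1}$ and $c^{-3}$ on the left side of (A.2) must therefore vanish. Using (A.1) and $\nu_1\ne1$, we get
$$\nu_j^2-1=\lambda^2(\nu_1^2-1),\qquad\nu_j^2-25=\lambda^2(\nu_1^2-25).$$
Subtraction gives $\lambda=1$, and then $\nu_j=\nu_1$. This contradicts the distinctness of the points. $\square$

**Lemma A.2.** *For each $d\ge1$, some ray from the origin contains a zero of $p_d$ and no zero of $p_0,\dots,p_{d-1}$.*

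*Proof.* Let $\vartheta_d\in(\pi/2,\pi]$ be the smallest positive argument of a zero of $p_d$. It suffices to show that $\vartheta_d$ is strictly decreasing in $d$. We have $\vartheta_1=\pi$ and $\vartheta_2=5\pi/6$.

Let $z(a)=ic(a)$ be a branch of zeros of $\mathcal K_a$ with $\pi/2<\arg z<\pi$, so that $c$ is in the open first quadrant. At such a zero, $\mathcal J_a=i\mathcal Y_a$. Implicit differentiation and (B5) give Watson's formula,
$$\frac{d\log z}{da}=2\int_0^\infty\mathcal K_0(2c\sinh t)e^{-2at}\,dt=2\int_0^\infty\!\!\int_0^\infty e^{-2cx\cosh v}g(x)\,dx\,dv,$$
where $g(x)=(x+\sqrt{1+x^2})^{-2a}(1+x^2)^{-1/2}$. Here we used $x=\sinh t$ and $\mathcal K_0(\zeta)=\int_0^\infty e^{-\zeta\cosh v}dv$.

The imaginary part of the inner integral is $-\int_0^\infty e^{-\alpha x}g(x)\sin(\beta x)\,dx$ for some $\alpha,\beta>0$. This is negative, because $e^{-\alpha x}g(x)$ is positive and strictly decreasing. Thus $\arg z(a)$ is strictly decreasing.

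Now let $d\ge2$ with $\vartheta_d<\pi$, and start at $a=d+\frac12$ from a zero with argument $\vartheta_d$. While $a\le d+\frac32$, the branch stays away from $0$ by (B1), from $\infty$ by (B2), and from the imaginary axis by (B4). It remains in a compact subset of the open sector, so it continues to $a=d+\frac32$. There it is a zero of $p_{d+1}$ with argument below $\vartheta_d$. $\square$

**Proof of Proposition 1.** Let $G=\partial_wE/E$, which is meromorphic. Differentiating (2) and continuing analytically gives
$$\sum_j\big[P_j(\partial_\nu,\partial_w)G\big](\nu_j,w+u_j)=a_1e^w+2a_2e^{2w},\qquad w\in\mathbb C. \tag{A.3}$$

*Step 1: $P_j=0$ unless $\nu_j$ is an odd integer.* Suppose that $\nu_1$ is not odd and that $P_1\ne0$ has degree $q$, with top homogeneous part $P^\circ$. Take $w_N$ from Lemma A.1. Near $(\nu_1,w_N)$, the function $G(\nu,w)-1/(w-w_N(\nu))$ is holomorphic. Hence the coefficient of $(w-w_N)^{-q-1}$ in $[P_1G](\nu_1,w)$ is
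$$(-1)^qq!\,P^\circ\big(-w_N'(\nu_1),1\big).$$
By Lemma A.1(i), the other terms of (A.3) are holomorphic at $w_N-u_1$, so this coefficient is zero. By Lemma A.1(ii), $w_N'(\nu_1)$ takes infinitely many values. Thus $P^\circ=0$, a contradiction.

We may now assume that $\nu_j=2d_j+1$ for all $j$. Write $s=e^w$, $\omega_j=e^{u_j}$, and $\mathcal D=s\,d/ds$. Note that a nonzero polynomial in $\mathcal D$ cannot remove a pole at a point $s\ne0$.

*Step 2: No $P_j$ involves $\partial_\nu$.* Suppose that the highest power of $\partial_\nu$ in any $P_j$ is $q\ge1$, and let $Q_j(\partial_w)$ be its coefficient in $P_j$. Define
$$\Psi(\nu,w,x)=\log\{A_0(\nu,e^w)+e^{x+\nu w}A_1(\nu,e^w)\}.$$
For real $w$, an integer $t$, and $\nu$ near the integer $\nu_j$, (B1) gives
$$G(\nu,w+2\pi it)=(\partial_w\Psi)\big(\nu,w,2\pi it(\nu-\nu_j)\big).$$
At the point $w+2\pi it$, the left side of (A.3) is therefore
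$$\sum_j\big[P_j(\partial_\nu+2\pi it\,\partial_x,\partial_w)\,\partial_w\Psi\big](\nu_j,w+u_j,0).$$
This is a polynomial in $t$, while the right side of (A.3) does not depend on $t$. The coefficient of $t^q$ must vanish, so
$$\sum_jQ_j(\partial_w)\,\partial_w\,\partial_x^q\Psi(\nu_j,w+u_j,0)=0. \tag{A.4}$$

For odd $\nu$, $z^\nu A_1(\nu,z)$ is the odd part of $M_\nu(z)$. It follows that
$$\Psi(\nu_j,w+u_j,x)-\Psi(\nu_j,w+u_j,0)=\log\Big\{1+(e^x-1)\frac{1-R_j(s)}2\Big\},\qquad R_j(s)=e^{2\omega_js}\frac{p_{d_j}(-\omega_js)}{p_{d_j}(\omega_js)}.$$
The $q$-th derivative at $x=0$ is a polynomial of degree $q$ in $R_j$, whose nonzero leading coefficient does not depend on $j$.

Distinct exponentials $e^{\alpha s}$ are linearly independent over the rational functions, and $\mathcal D$ maps rational multiples of $e^{\alpha s}$ to rational multiples of $e^{\alpha s}$. Let $\omega$ be the largest $\omega_j$ with $Q_j\ne0$. The terms of (A.4) that contain $e^{2q\omega s}$ give
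$$\sum_{j:\ \omega_j=\omega,\ Q_j\ne0}Q_j(\mathcal D)\,\mathcal D\,R_j^q=0.$$
The $d_j$ in this sum are distinct. Let $d$ be the largest.

If $d\ge1$, Lemma A.2 provides a zero $z_0$ of $p_d$ that is not a zero of any $p_{d'}$ with $d'<d$. By (B4), $p_d(-z_0)\ne0$. Exactly one term then has a pole at $s=z_0/\omega$, which is impossible.

If $d=0$, the sum has the single term $Q_j(\mathcal D)\mathcal De^{2q\omega s}$. This is $e^{2q\omega s}$ times a polynomial of degree $\deg Q_j+1$, so it is not zero either.

*Step 3: $P_j=0$ unless $\nu_j=1$.* Each $P_j$ is now a polynomial in $\mathcal D$, and
$$G(\nu_j,w+u_j)=-\omega_js+\frac{\omega_js\,p_{d_j}'(\omega_js)}{p_{d_j}(\omega_js)}.$$
Let $d$ be the largest $d_j$ with $P_j\ne0$, and suppose that $d\ge1$. On the ray from Lemma A.2, let $z_0$ be the zero of $p_d$ with the largest modulus. Among the $j$ with $d_j=d$ and $P_j\ne0$, take the one with the smallest $\omega_j$. This is the only term of (A.3) with a pole at $s=z_0/\omega_j$, a contradiction.

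Only terms with $\nu_j=1$ remain. They are multiples of $e^w$, so $a_2=0$. $\square$

The Cauchy clusters are handled by the next lemma.

**Lemma A.3.** *Let $\Omega_1,\dots,\Omega_J$ be nonzero positive semidefinite matrices, no two of them proportional. If $g_1,\dots,g_J$ are polynomials and $\sum_jg_j(b)\sqrt{b'\Omega_jb}=0$ on $\mathbb R^m$, then every $g_j=0$.*

*Proof.* Fix $b_1$ with $b_1'\Omega_jb_1>0$ for all $j$. For $b_0$ in a dense set, the ratios $b_0'\Omega_jb_0/b_1'\Omega_jb_1$ are distinct. The nonnegative quadratics $q_j(t)=(b_0+tb_1)'\Omega_j(b_0+tb_1)$ are then pairwise non-proportional. Each has a double real root or two conjugate roots, so no two of them have a root in common.

If $q_j$ has a real root $t_j$, the $j$-th term is a positive multiple of $g_j(b_0+tb_1)|t-t_j|$. All other terms are analytic at $t_j$, so $g_j$ vanishes on the line. For any remaining $j$, continue the identity analytically around a root of $q_j$. Only the $j$-th term changes sign, so again $g_j$ vanishes on the line. Hence $g_j(b_0)=0$ on a dense set. $\square$

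**Proof of Theorem 1.** The product in (1) is positive, so the phase of $\varphi$ determines $\mu$.

Let $(\nu_j,\Omega_j)$ list the distinct pairs with finite $\nu_j$ that occur in either representation, and let $c_j$ be the difference between their multiplicities in the two. Let $\Omega_\infty$ and $\tilde\Omega_\infty$ be the Gaussian scale matrices, taken to be zero if absent. For almost every $b$ in the unit ball, the points $(\nu_j,u_j(b))$ are well defined and distinct, and
$$\sum_jc_jL(\nu_j,w+u_j(b))=\tfrac12e^{2w}\,b'(\Omega_\infty-\tilde\Omega_\infty)b,\qquad w<0.$$
By Proposition 1, $\Omega_\infty=\tilde\Omega_\infty$ and $c_j=0$ whenever $\nu_j\ne1$.

What remains is $\sum_{j:\nu_j=1}c_j\sqrt{b'\Omega_jb}=0$, which extends to all $b$ by continuity and homogeneity. Group the proportional matrices. Each group contains at most one cluster from each representation, because both are reduced. By Lemma A.3, each group contains one from each, and the two are equal. $\square$

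**Proof of Theorem 2.** *The submodels.* Let $d$ attain the maximum in (3), let $j\le r$, and label $j$ clusters of size $d$ as $1,\dots,j$. Let $\Pi$ be the projection on the first $d$ coordinates.

The other clusters have total size $n-jd\ge m-d$. Assign consecutive coordinates to them, starting at $d+1$ and proceeding cyclically. For these clusters, let $\Omega_k$ be twice the corresponding coordinate projection, and set $\nu_k=\overline\nu$. Every coordinate is then covered by some cluster.

Set $\mu=0$ and $\nu_0=(\underline\nu+\overline\nu)/2$. For small $t\in\mathbb R^j$, define two submodels of $\Theta$ by
$$\text{(a)}\quad(\nu_k,\Omega_k)=(\nu_0+t_k,\ \Pi),\qquad\qquad\text{(b)}\quad(\nu_k,\Omega_k)=(\nu_0,\ (1+t_k)\Pi),\qquad k\le j.$$
In both, the sum of the first $j$ clusters is distributed as $\sqrt V\,\Pi Z$, where $Z\sim N(0,I_m)$ is independent of $V$. The density of $V$ is $q_t=g_{t_1}*\dots*g_{t_j}$, where
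$$g_\zeta(v)=\frac{\beta^\alpha}{\Gamma(\alpha)}v^{-\alpha-1}e^{-\beta/v},\qquad v>0.$$
Here $\alpha=\beta=(\nu_0+\zeta)/2$ in (a), while $\alpha=\nu_0/2$ and $\beta=(1+\zeta)\nu_0/2$ in (b).

We allow $\zeta$ to be complex. For small complex $\zeta$ and small real $\xi$, the gamma integral $\int|g_\zeta|^2/g_\xi\,dv$ is continuous in $(\zeta,\xi)$, and it equals $1$ at the origin. Choose $0<\tau\le\min\{1,\overline\nu-\underline\nu\}/4$, depending only on $\underline\nu$ and $\overline\nu$, such that the integral is at most $4$ for $|\zeta|,|\xi|\le\tau$ in both submodels, and such that $\operatorname{Re}\alpha,\operatorname{Re}\beta>0$ for $|\zeta|\le2\tau$. For each $v$, $q_t(v)$ is then holomorphic and symmetric in $t$ on the polydisc of radius $2\tau$.

*The two parameter values.* Let $x$ and $\tilde x$ be the decreasing rearrangements of
$$\Big(\cos\frac{2l\pi}j\Big)_{l=0}^{j-1}\qquad\text{and}\qquad\Big(\cos\frac{(2l+1)\pi}j\Big)_{l=0}^{j-1}.$$
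Their power sums of order $p<j$ agree, because $\cos^p$ is a trigonometric polynomial of degree less than $j$. Moreover, $\{x_k,\tilde x_k\}=\{\cos\frac{(k-1)\pi}j,\cos\frac{k\pi}j\}$, so $\sum_k|x_k-\tilde x_k|=2$. It follows that
$$\max_k|x_k-\tilde x_k|\ge\frac2j,\qquad|x_j-\tilde x_j|=1-\cos\frac\pi j\ge\frac2{j^2}. \tag{A.5}$$
We compare $t=\epsilon x$ with $t=\epsilon\tilde x$, where $\epsilon=(\tau/16)\,T^{-1/(2j)}$.

*The divergence.* Let $F(\zeta,v)=q_{\zeta\tilde x}(v)-q_{\zeta x}(v)$. The coefficient of $\zeta^p$ in $q_{\zeta x}(v)$ is a symmetric polynomial in $x$ of degree $p$, and hence a function of the first $p$ power sums. So $F(\cdot,v)$ vanishes to order at least $j$ at zero, and
$$F(\epsilon,v)=\frac1{2\pi i}\oint_{|\zeta|=\tau}\Big(\frac\epsilon\zeta\Big)^j\frac{F(\zeta,v)}{\zeta-\epsilon}\,d\zeta.$$
Write $\|f\|_*^2=\int|f|^2/q_{\epsilon x}\,dv$. For $y\in\{x,\tilde x\}$ and $|\zeta|=\tau$, the Cauchy-Schwarz inequality in the convolution integral gives
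$$\|q_{\zeta y}\|_*^2\le\prod_{k=1}^j\int\frac{|g_{\zeta y_k}|^2}{g_{\epsilon x_k}}\,dv\le4^j.$$
Minkowski's inequality now yields
$$\|F(\epsilon,\cdot)\|_*\le2\Big(\frac\epsilon\tau\Big)^j2^{j+1}=4\cdot8^{-j}\,T^{-1/2}\le\tfrac12T^{-1/2}.$$
Thus the $\chi^2$-divergence between the two laws of $V$ is at most $1/(4T)$. The conditional law of $Y$ given $V$ is the same under both, so the Kullback-Leibler divergence between the two samples is at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Le Cam's two-point argument then bounds the worst-case risk below by a quarter of the separation.

*The separation.* The loss $\rho$ dominates the largest difference between the sorted values of $\nu_k$, and also that between the sorted values of $\|\Omega_k\|$. In (a) the first $j$ clusters have the smallest $\nu_k$, and in (b) they have the smallest $\|\Omega_k\|$. By (A.5), the separation in $\rho$ is at least $2\epsilon/j$ in both submodels. In (a), the tail indices differ by at least $2\epsilon/j^2$. This proves (i) and (ii) with $c=\tau/32$.

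For (iii), use the same construction with $j=2$ and $\nu_1=\nu_2=1$. The choices $(\Omega_1,\Omega_2)=(\Pi,\Pi)$ and $(0.8^2\,\Pi,\,1.2^2\,\Pi)$ give the same distribution, and they are separated by at least $0.44$. Hence $\mathcal R_T\ge0.22\ge c$. $\square$

The next lemma is a quantitative form of Proposition 1.

**Lemma A.4.** *Let $R\subset(0,\infty)\times\mathbb R$ be a compact rectangle that does not meet the line $\nu=1$. Let $g$ be smooth near $R$, and fix an integer $N$. There is a $C<\infty$ such that every signed measure $\sigma$ supported on at most $N$ points of $R$ satisfies*
$$\Big|\int g\,d\sigma\Big|^2\le C\int_{-1}^0\Big|\int L(\nu,w+u)\,\sigma(d\nu,du)\Big|^2dw.$$

*Proof.* For nodes $z=((\nu_l,u_l))_{l\le N}\in R^N$ and $\lambda\in\mathbb R^{N\times N}$, define
$$\Lambda_{z,\lambda}f=\sum_{i,j=1}^N\lambda_{ij}\,f[\nu_1,\dots,\nu_i;\,u_1,\dots,u_j],$$
where the brackets denote divided differences in each variable, with repeated nodes allowed. For smooth $f$, this is continuous in $(z,\lambda)$. For fixed $(z,\lambda)$, it is a finite linear combination of partial derivatives of $f$ at points of $R$.

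On the Newton polynomial $e_{ij}=\prod_{l<i}(\nu-\nu_l)\prod_{l<j}(u-u_l)$, the functional takes the value $\lambda_{ij}$. It is therefore nonzero when $\lambda\ne0$. By Proposition 1, the continuous function
$$H(z,\lambda)=\int_{-1}^0\big|\Lambda_{z,\lambda}L(\cdot,w+\cdot)\big|^2dw$$
is positive on the compact set $R^N\times\{\|\lambda\|=1\}$. By homogeneity, $|\Lambda_{z,\lambda}g|^2\le C\,H(z,\lambda)$ for all $(z,\lambda)$.

Finally, let $z$ contain the support of $\sigma$, and set $\lambda_{ij}=\int e_{ij}\,d\sigma$. Newton's interpolation formula gives $\int f\,d\sigma=\Lambda_{z,\lambda}f$ for every smooth $f$. $\square$

**Proof of Proposition 2.** Write $|\theta-\tilde\theta|=\|\mu-\tilde\mu\|+\sum_k(|\nu_k-\tilde\nu_k|+\|\Omega_k-\tilde\Omega_k\|)$, which dominates $\rho$.

If one of the asserted inequalities failed, there would be a sequence of pairs along which the ratio of $\Delta$ to the relevant power of $\rho$ tends to zero. Since $\rho$ is bounded, $\Delta\to0$. By compactness and Theorem 1, after passing to a subsequence and relabeling clusters of equal size, both members converge to the same $\theta^0\in\Theta$. It therefore suffices to prove the inequalities in a neighborhood of each $\theta^0$.

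*Case 1: The pairs $(\nu_k^0,\Omega_k^0)$ are distinct.* This always holds when $r=1$. We show that $|\theta-\tilde\theta|\le C\Delta$ near $\theta^0$.

Otherwise there are $\theta,\tilde\theta\to\theta^0$ with $\Delta/|\theta-\tilde\theta|\to0$, such that $(\theta-\tilde\theta)/|\theta-\tilde\theta|$ converges to a nonzero limit $(h_0,(h_k,H_k)_k)$. For $b$ with all $b'\Omega_k^0b>0$, the expression (1) is smooth in the parameter near $\theta^0$. By Fatou's lemma and continuity, its derivative in the limiting direction vanishes at every such $b$ in the unit ball. Taking logarithms at the point $e^wb$, $w<0$, and omitting the superscript $0$, we obtain
$$ie^wb'h_0+\sum_k\Big[h_k\partial_\nu+\frac12\Big(\frac{h_k}{\nu_k}+\frac{b'H_kb}{b'\Omega_kb}\Big)\partial_w\Big]L(\nu_k,w+u_k(b))=0.$$
The imaginary part gives $h_0=0$. For almost every $b$, the points $(\nu_k,u_k(b))$ are distinct. Proposition 1 then gives $h_k=0$ for all $k$, and $H_k=0$ when $\nu_k\ne1$. What remains is
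$$\sum_{k:\ \nu_k=1}\frac{b'H_kb}{b'\Omega_kb}\sqrt{b'\Omega_kb}=0.$$
Clear the denominators and apply Lemma A.3, using that $\theta^0$ is reduced. This gives $H_k=0$ for the remaining $k$, a contradiction.

*Case 2: Some pairs coincide.* Then $r\ge2$, so $1\notin[\underline\nu,\overline\nu]$. Each pair occurs at most $r$ times in $\theta^0$.

On the unit ball, $|\varphi_\theta|$ is bounded below, uniformly on $\Theta$. Comparing phases near $\theta^0$ gives $\|\mu-\tilde\mu\|\le C\Delta$, and comparing moduli gives $\|\log|\varphi_\theta|-\log|\varphi_{\tilde\theta}|\,\|_2\le C\Delta$.

Define $x_k(b)=\nu_k+b'\Omega_kb$, and define $\tilde x_k(b)$ and $x_k^0(b)$ likewise. Let $U$ be a closed ball inside the unit ball on which all $b'\Omega_k^0b$ are positive. For $b\in U$ and parameters near $\theta^0$, the points $(\nu_k,u_k(b))$ and $(\tilde\nu_k,\tilde u_k(b))$ lie in a fixed compact rectangle that does not meet $\nu=1$.

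Apply Lemma A.4 to the difference of their counting measures, with $g(\nu,u)=(\nu+e^{2u}/\nu)^p$, and integrate over $b\in U$. This shows that
$$S_p(b)=\sum_kx_k(b)^p-\sum_k\tilde x_k(b)^p$$
has $L^2(U)$-norm at most $C\Delta$. Since $S_p$ is a polynomial of degree at most $2p$, equivalence of norms gives
$$\sup_{\|b\|\le1}|S_p(b)|\le C\Delta,\qquad p=1,\dots,2K. \tag{A.6}$$

The functions $b\mapsto h+b'Hb$ form a space of dimension $D=1+m(m+1)/2$. Choose $D\cdot K!$ points in the unit ball with two properties:

- the values at any $D$ of the points determine $h$ and the symmetric matrix $H$;
- at each point, distinct pairs of $\theta^0$ give distinct values $x_k^0(b)$.

Almost every choice works, because each requirement is the nonvanishing of a nonzero polynomial.

Fix one of these points, and let $P(z)=\prod_k(z-x_k)$ and $\tilde P(z)=\prod_k(z-\tilde x_k)$. By (A.6) and Newton's identities, $|P-\tilde P|\le C_1\Delta$ at all points within distance $1$ of the roots of $P$. There is an $\eta\in(0,1)$ such that, for $\theta$ near $\theta^0$, every disc of radius $\eta$ contains at most $r$ roots of $P$.

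We may assume that $\Delta>0$. Put $\delta=(2C_1\eta^{r-K}\Delta)^{1/r}$, which is at most $\eta$ if the neighborhood is small. On the boundary of the union of the $\delta$-discs centered at the $x_k$,
$$|P|\ge\delta^r\eta^{K-r}>|P-\tilde P|.$$
By Rouché's theorem, each connected component of this union contains equally many roots of $P$ and $\tilde P$. Hence some permutation $\pi$ satisfies $|x_k(b)-\tilde x_{\pi(k)}(b)|\le2K\delta$ for all $k$.

At least $D$ of the chosen points have the same $\pi$. Because
$$x_k(b)-\tilde x_{\pi(k)}(b)=(\nu_k-\tilde\nu_{\pi(k)})+b'(\Omega_k-\tilde\Omega_{\pi(k)})b,$$
it follows that $\rho(\theta,\tilde\theta)\le C\Delta^{1/r}$.

Finally, let $\tilde\theta=\theta^0$ be fixed. At each chosen point, let $Q(z)$ be the product of $(z-\xi)^2$ over the distinct values $\xi$ among the $x_k^0$. Then $\sum_kQ(x_k^0)=0$ and $\deg Q\le2K$, so (A.6) gives $\sum_kQ(x_k)\le C\Delta$. Near $\theta^0$ we have $Q(x_k)\ge c(x_k-x_k^0)^2$. Hence $\rho(\theta,\theta^0)^2\le C\Delta$. $\square$

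**Proof of Theorem 3.** *Minimum distance.* We have $\mathbb E_\theta\|\hat\varphi_T-\varphi_\theta\|_2^2\le1/T$ and $\Delta(\hat\theta_{\rm MD},\theta)\le2\|\hat\varphi_T-\varphi_\theta\|_2$. The uniform and pointwise bounds follow from Proposition 2 and Jensen's inequality. Together with Theorem 2(i), they give $\mathcal R_T\asymp T^{-1/(2r)}$.

*Maximum likelihood.* We use a simple version of the likelihood ratio argument of Wong and Shen (1995). Let $f_\theta$ be the density of $Y$, and put $\kappa=\min(1,\underline\nu/2)$. The following three bounds hold uniformly on $\Theta$.

First, $f_\theta(y)\ge c(1+\|y\|)^{-C}$. Given independent variables $W_k\sim\nu_k/\chi^2_{\nu_k}$, the vector $Y$ is $N(\mu,\sum_kW_k\Omega_k)$. With $v=1+\|y\|^2$, the event that all $W_k\in[v,2v]$ has probability at least $cv^{-K\overline\nu/2}$. On this event, the conditional density at $y$ is at least $cv^{-m/2}$.

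Second, $\sup_y|f_\theta(y)-f_{\tilde\theta}(y)|\le C|\theta-\tilde\theta|^{\kappa/4}$. To see this, note that some $k$ has $b'\Omega_kb\ge\|b\|^2/(BK)$, so (B2) gives $|\varphi_\theta(b)|\le Ce^{-c\|b\|}$. Next, $t$-distributions with $\nu\in[\underline\nu,\overline\nu]$ have bounded $\kappa$-th absolute moments, and their densities are Lipschitz in $\nu$ in $L^1$. Hence
$$|\phi_\nu(s)-\phi_{\tilde\nu}(\tilde s)|\le C\big(|s-\tilde s|^\kappa+|\nu-\tilde\nu|\big).$$
Combined with $|\sqrt{b'\Omega b}-\sqrt{b'\tilde\Omega b}|\le\|b\|\,\|\Omega-\tilde\Omega\|^{1/2}$, this gives
$$|\varphi_\theta(b)-\varphi_{\tilde\theta}(b)|\le C(1+\|b\|)\,|\theta-\tilde\theta|^{\kappa/2}.$$
Take the geometric mean of this bound and the exponential bound, and apply Fourier inversion.

Third, by Markov's inequality, the event $\mathcal A=\{\max_t\|Y_t\|\le T^{2/\kappa}\}$ has probability at least $1-C/T$.

For a sufficiently large constant $A$ and all large $T$, these bounds show that a $T^{-A}$-net $\mathcal N\subset\Theta$ has the following property. On $\mathcal A$, every $\theta'\in\Theta$ has a neighbor $\theta^*\in\mathcal N$ whose log-likelihood is within $1$ of that of $\theta'$, and with $\Delta(\theta',\theta^*)\le1/T$. The net can be chosen with at most $T^C$ points. On $\mathcal A$, the neighbor of $\hat\theta_{\rm ML}$ has a likelihood ratio of at least $e^{-1}$ against the true $\theta$.

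For a fixed $\theta^*$, let $H^2=\int(\sqrt{f_\theta}-\sqrt{f_{\theta^*}})^2$. Then $\Delta(\theta,\theta^*)\le\int|f_\theta-f_{\theta^*}|\le2H$. Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\nolimits_\theta\Big(\prod_t\frac{f_{\theta^*}(Y_t)}{f_\theta(Y_t)}\ge e^{-1}\Big)\le e^{1/2}\Big(1-\frac{H^2}2\Big)^T\le e^{1/2}\exp\Big\{-\frac T8\Delta(\theta,\theta^*)^2\Big\}.$$
A union bound over $\mathcal N$ shows that $\Delta(\hat\theta_{\rm ML},\theta)\le C\sqrt{\log T/T}$ with probability at least $1-C/T$. Proposition 2 and the boundedness of $\rho$ complete the proof. $\square$

**Proof of Corollary 1.** There are finitely many collections of cluster sizes. Each gives a compact set of characteristic functions in the norm $\|\cdot\|_2$, and these sets are disjoint by Theorem 1. They are therefore at distance at least some $\eta>0$ from one another. If $\|\hat\varphi_T-\varphi_\theta\|_2<\eta/2$, every minimizer has the true sizes. By Chebyshev's inequality, this event has probability at least $1-4/(\eta^2T)$. $\square$
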